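# Hierarchical clustering with averaged dot products needs dimension $\log^3 n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray, Modell, Rubin-Delanchy and Whiteley proved that average linkage on dot products estimates a hidden dendrogram as accurately as the dot products estimate its merge heights, provided this error is less than half the shortest branch length. For $n$ Gaussian data vectors in dimension $p$, the dot products are uniformly accurate once $p\gg\log n$. We show that the algorithm needs far more. For Brownian motion on a balanced binary tree of unit height, observed with noise of variance $\sigma^2$, it has a sharp consistency threshold at $p\sim\sigma^2(\log n)^3/(2\log^2 2)$. We also compute the limiting merge distortion on an interval below the threshold. The loss is caused by averaging itself. However two merging clusters are weighted, even using their own data, the worst-case merge distortion is at least of order $\min\{1,(\log n)^{3/2}/\sqrt p\}$. The original algorithm attains the rate $(\log n)^{3/2}/\sqrt p$, and single linkage improves on it by a factor of $\log n$.

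## 1 Introduction

Gray et al. [5] gave agglomerative clustering a statistical justification. In their model, data are generated by a martingale on a hidden tree, and expected dot products equal the heights of most recent common ancestors. Their analysis has two steps. They bound the largest error $\varepsilon$ in the dot products. They then show that average linkage has merge distortion at most $\varepsilon$, provided $\varepsilon<b/2$, where $b$ is the shortest branch length.

For Gaussian data they conjectured $\varepsilon=O_{\mathbb P}(\sqrt{\log n/p})$, and this follows from Bernstein's inequality. The condition on $b$ is then the only obstacle to consistency whenever $p\gg\log n$. It matters as soon as the hierarchy grows with the sample, since a binary tree of unit height with about $n$ leaves has $b=O(1/\log n)$. One might expect the condition to be removable. Short branches may be resolved wrongly, but merge distortion charges little for such mistakes.

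We show that the condition is necessary up to a constant, in the most regular example of the model. A point whose dot products are all slightly too small can be passed over at every level of the tree, so that an input error of order $1/\log n$ becomes an output error of order one. Theorem 1 finds the exact dimension at which this starts to happen, and how large the error is. Theorem 2 shows that no reweighting of the average prevents it. The key to theorem 2 is that *every run of an averaging algorithm has a blind spot*: a leaf at which an additional point, with slightly reduced affinities, would be merged last.

**Related work.** The constant $1/2$ in [5] corresponds to the safety radius of agglomerative methods [3]. A stochastic safety radius was introduced in [4]. Both concern exact recovery of the tree. Single linkage is stable under arbitrary perturbations [1], and the stability of other linkages near an ultrametric is studied in [8]. Laber and Batista [6] proved a logarithmic upper bound on the ratio of cluster diameter to separation for average linkage, and gave a nearly matching deterministic example. Our auxiliary upper bound, proposition 1, adapts their harmonic-sum argument.

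Our lower bounds differ from such examples because the errors are ordinary sampling errors, which cannot be arranged to steer the algorithm. We know of no earlier sharp threshold for merge distortion in this model, nor of a lower bound covering all weightings. Concentration of dot products when $p\gg\log n$ is studied more generally in [11]. Roch [10] showed that averaging can reduce sample complexity in discrete phylogenetic models with branch lengths of constant order. The points that cause failure here resemble the "anti-hubs" of high-dimensional nearest neighbour search [9].

## 2 Model and algorithms

### 2.1 Statistical model, tree and dendrogram

Consider a rooted tree with heights $h(v)\in[0,1]$ which increase away from the root. Write $\mathrm{Pa}_v$ for the parent of $v$, $|v|$ for its depth, and $u\wedge v$ for the most recent common ancestor. A vertex is *under* $v$ if it equals $v$ or descends from $v$. Let
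$$\mathbf X(\text{root})\sim N(0,h(\text{root})\mathbf I_p),\qquad \mathbf X(v)-\mathbf X(\mathrm{Pa}_v)\sim N\big(0,(h(v)-h(\mathrm{Pa}_v))\mathbf I_p\big),$$
independently. We observe
$$\mathbf Y_i=\mathbf X(Z_i)+\sigma\mathbf E_i,\qquad i\in[n],\tag{1}$$
where $\sigma>0$ is fixed, the $Z_i$ are i.i.d. vertices, and the $\mathbf E_i$ are i.i.d. standard Gaussian vectors. The three sources of randomness are independent. This model satisfies assumptions A1–A5 of [5], with constants that do not depend on the tree.

The true and estimated affinities are
$$\alpha(u,v)=h(u\wedge v),\qquad \hat\alpha(i,j)=p^{-1}\langle\mathbf Y_i,\mathbf Y_j\rangle .$$
The *affinity error* is $\max_{i\ne j}|\hat\alpha(i,j)-\alpha(Z_i,Z_j)|$. We write $S_v=\{i:Z_i\text{ is under }v\}$.

Our lower bounds use one family of examples. Let $L$ be the largest integer with $L^22^L\le n$, so that $L\sim\log_2n$. In the *balanced model with branch length* $b\le1/L$, the tree is complete and binary of depth $L$, the heights are $h(v)=1-(L-|v|)b$, and the $Z_i$ are uniform on the leaves. When $b=1/L$, heights run from $0$ to $1$.

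Limits are taken as $n\to\infty$ with $p=p(n)$. Logarithms are natural unless a base is shown, and "w.h.p." means with probability tending to one.

### 2.2 Algorithms

A *weighted linkage* starts from singletons and gives each cluster $A$ a probability vector $\mu_A$ on $A$. It repeatedly merges the two clusters with the largest affinity
$$\hat\alpha(A,B)=\sum_{i\in A,\,j\in B}\mu_A(i)\mu_B(j)\hat\alpha(i,j),$$
records this value as the height of the merge, and sets
$$\mu_{A\cup B}=\omega\mu_A+(1-\omega)\mu_B.$$
The weight $\omega\in[0,1]$ may be any measurable function of the data indexed by $A\cup B$ and of the earlier merges inside $A$ and $B$. It may also depend on the model parameters. Ties are broken by a fixed ordering of pairs of subsets of $[n]$.

The choice $\omega=|A|/|A\cup B|$ is algorithm 1 of [5], which we call *average linkage*. The class also contains WPGMA, where $\omega=1/2$ (see [7]), inverse-variance weighting, and rules which keep a single representative of each cluster.

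Let $\hat m(i,j)$ be the height at which $i$ and $j$ are first joined. The *merge distortion* [2, 5] is
$$\Delta=\max_{i\ne j}|\hat m(i,j)-\alpha(Z_i,Z_j)|.$$

## 3 Performance analysis

### 3.1 Merge distortion has a sharp threshold in the dimension

Define
$$p_c=\frac{\log 2}{2}\,\sigma^2L^3\sim\frac{\sigma^2(\log n)^3}{2\log^22},\qquad \kappa_0=\frac{1+\sigma^2}{(\sigma+\sqrt{1+\sigma^2})^2}<1 .$$

**Theorem 1.** *Apply average linkage in the balanced model with $b=1/L$, and suppose $p/p_c\to\kappa\in(0,\infty)$.*

*(a) If $\kappa\ge1$, then $\Delta\to0$ in probability.*

*(b) If $\kappa_0<\kappa<1$, then, in probability,*
$$\Delta\to\frac{(1+\sigma^2)(1-\kappa)}{1+\sigma^2-\kappa}.$$

*(c) If $\kappa\le\kappa_0$, then $\Delta\ge\kappa-o_{\mathbb P}(1)$.*

The proof is in appendix B. In all three cases the affinity error is $O_{\mathbb P}(1/\log n)$. For example, when $\sigma=1$ and $p\sim p_c/2$, some two observations of the same leaf remain in separate clusters for two thirds of the height of the tree.

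### 3.2 No choice of weights avoids the loss

When $p\ll p_c$, the errors span many levels of the tree and the run of the algorithm is hard to follow. The following deterministic lemma makes following it unnecessary.

**Lemma 1 (blind spot).** *In the balanced model, let $J\subseteq S_w$ and suppose the affinity error on $J$ is at most $\varepsilon$, where $\varepsilon\ge b$. Run any weighted linkage on $J$ alone. Then there is a leaf $z$ under $w$ such that every cluster $A$ which takes part in a merge, at height $\tau$ say, satisfies*
$$\sum_{i\in A}\mu_A(i)\,\alpha(z,Z_i)\le\tau+30\varepsilon .$$

We apply the lemma in many small subtrees. In at least one of them, an unusually noisy observation falls in the blind spot.

**Theorem 2.** *There is $c>0$, depending only on $\sigma$, with the following property. Suppose $p/\log n\to\infty$, and take the balanced model with $b=\min\{1/L,\,c\sqrt{L/p}\}$. Then every weighted linkage satisfies, w.h.p.,*
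$$\Delta\ge c\,\min\left\{1,\ \frac{cL^{3/2}}{\sqrt p}\right\}.$$

Both proofs are in appendix C. The following elementary bound shows that the rate in theorem 2 is the correct one.

**Proposition 1.** *There is $C$, depending only on $\sigma$, such that for any tree in model (1) and $p\ge3\log n$, with probability at least $1-1/n$,*
$$\Delta\le C\frac{(\log n)^{3/2}}{\sqrt p}\ \text{ for average linkage},\qquad \Delta\le C\sqrt{\frac{\log n}{p}}\ \text{ for single linkage}.$$

**Corollary 1.** *In the balanced model with $b=1/L$, suppose $p/\log n\to\infty$. Then single linkage has $\Delta\to0$ in probability. Average linkage has $\Delta\to0$ in probability if and only if $\liminf p/p_c\ge1$.*

These are proved in appendix D.

### 3.3 Interpretation

The constant in $p_c$ has a simple explanation. Suppose a cluster consists of nearly all of $S_v$, and $j\in S_v$ has not yet joined it. The mean true affinity between $j$ and the cluster is about $h(v)+b/2+b/4+\cdots=h(v)+b$. The affinity between the cluster and its sibling is $h(v)-b$. So $j$ is passed over if its affinities are too small by more than $2b$.

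Near the leaves this error is $\sigma p^{-1}\langle\mathbf E_j,\mathbf X(v)\rangle$. It is shared by all comparisons between $j$ and the cluster, so averaging does not reduce it, and it hardly changes from one level to the next. Its most negative value over $j$ is about $-\sigma\sqrt{2\log n/p}$. Equating this to $-2/L$ gives $p_c$.

Nearer the root, the error behaves like a Brownian bridge in the height variable. The formula in theorem 1(b) records how long the most extreme of these bridges stays below $-2b$.

## 4 Limitations and opportunities

Our trees grow with $n$. For a fixed tree, the guarantee of [5] applies and no logarithm is lost. We do not treat the PCA variant in [5], whose rank assumption would require $2^L$ components.

For $\kappa\le\kappa_0$ we prove inconsistency but do not find the limit of $\Delta$. In that range the points which are passed over may meet one another, and our argument stops. Theorem 2 does not cover weights which depend on data outside the two merging clusters. It would also be interesting to find the sharp threshold for random trees.

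# Appendices

## A Supporting results

Parts (a) and (b) of the next lemma appear, for average linkage, in the proof of theorem 1 of [5].

**Lemma 2.** *Every weighted linkage has the following properties.*

*(a) Successive merge heights are non-increasing. If $P_t$ denotes the partition after all merges of height at least $t$, then distinct members of $P_t$ have affinity less than $t$.*

*(b) If the affinity error is at most $\varepsilon$, then any two points $i\neq j$ of a cluster formed at height at least $t$ satisfy $\alpha(Z_i,Z_j)\ge t-\varepsilon$.*

*(c) Until a merge joins a set $J$ to its complement, the merges made inside $J$ are the initial merges of the run on $J$ alone.*

*Proof.* Each new affinity is a convex combination of two old ones, which gives (a). A merge at height at least $t$ joins some pair with $\hat\alpha\ge t$, and hence with $\alpha\ge t-\varepsilon$. This last relation is transitive, so (b) follows by induction. For (c), if the best pair overall lies inside $J$, it is also the best pair inside $J$, and its weight is the same in both runs. ∎

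We use Bernstein's inequality [12, section 2.8] in the following form. Suppose the coordinate pairs of $U,V\in\mathbb R^p$ are i.i.d., centred and jointly Gaussian, with standard deviations $s_U,s_V$. Then for an absolute constant $C$ and $0\le t\le p$,
$$\mathbb P\Big(p^{-1}\big|\langle U,V\rangle-\mathbb E\langle U,V\rangle\big|>Cs_Us_V\sqrt{t/p}\Big)\le2e^{-t}.\tag{2}$$

## B Proof of theorem 1

### B.1 Notation and uniform estimates

In this appendix all heights and affinities are multiplied by $L$. Put
$$[U,V]=\tfrac Lp\langle U,V\rangle,\quad G_{ij}=[\mathbf Y_i,\mathbf Y_j],\quad g(v)=[\mathbf X(v),\mathbf X(v)],\quad k_{ij}=|Z_i\wedge Z_j|.$$
Let $G(A,B)$ be the average of $G_{ij}$ over $A\times B$. If $v$ is the ancestor of $Z_j$ at depth $k$, put
$$\phi_j(k)=[\mathbf Y_j-\mathbf X(v),\mathbf X(v)].$$
Let $\phi_B(k)$ be its average over $j\in B$, and let $M=\lceil\sqrt L\rceil$.

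For a large constant $\varepsilon$ and $R=\lceil2\varepsilon\rceil+2$, the following hold w.h.p., uniformly in all indices.

- **E1.** $|S_v|=(1+o(1))n2^{-|v|}$.
- **E2.** $|G_{ij}-k_{ij}|\le\varepsilon$ for $i\ne j$, $G_{ii}=O(L)$, and $\big|g(v)-|v|\big|\le\varepsilon$.
- **E3.** $g(v)-g(\mathrm{Pa}_v)=1+o(1)$.
- **E4.** If neither of $u,u'$ is under the other and both are within $R$ levels of $w=u\wedge u'$, then $[\mathbf X(u),\mathbf X(u')]$ and $G(S_u,S_{u'})$ both equal $g(w)+o(1)$.
- **E5.** If $w=u\wedge Z_j$ is within $R$ levels of $u$, then
$$G(\{j\},S_u)=g(w)+\phi_j(|w|)+(1-2^{|u|-L})\mathbf 1\{j\in S_u\}+o(1).$$
- **E6.** $\phi_j(k)-\phi_j(k')=o(1)$ whenever $|k-k'|\le2M$.

E1 follows from Chernoff's bound, since $n2^{-L}\ge L^2$. For the rest, condition on $Z_1,\dots,Z_n$ and apply (2) with $t$ a large multiple of $L$. Since $p\asymp L^3$, each of the $e^{O(L)}$ brackets involved is within $O(s_Us_V)$ of its mean. This gives E2. It also gives E3, because an edge increment has standard deviation $L^{-1/2}$.

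For E4 and E5, write the centroid of $S_u$ as $\mathbf X(w)+U$. By E1, the coordinates of $U$ have variance $O(1/L)$, so brackets with $U$ are within $o(1)$ of their means. The same is true of $\mathbf X(u)-\mathbf X(w)$. The relevant means vanish, except that for $j\in S_u$,
$$\mathbb E[\mathbf Y_j,U]=\sum_v\frac{|S_v|}{|S_u|}+\frac{L\sigma^2}{|S_u|}=1-2^{|u|-L}+o(1).$$
The sum is over the path from $u$ to $Z_j$, excluding $u$.

For E6, let $v,v'$ be the ancestors at depths $k<k'$ and let $\xi=\mathbf X(v')-\mathbf X(v)$. The difference is $[\xi,\mathbf X(v)]-[\mathbf Y_j-\mathbf X(v'),\xi]$. It has mean zero, and $s_\xi=O(L^{-1/4})$.

A *region* is a set $S_r$ with $|r|=L-R$. A pair $i\ne j$ in one region is *noisy* if $|G_{ij}-[\mathbf X(Z_i),\mathbf X(Z_j)]|>0.01$. For a large constant $K$, w.h.p.:

- **E7.** If $|v|\ge L-3M$, some set of at most $K$ points meets every noisy pair in $S_v$.

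Indeed, given $Z$ and $\mathbf X$ with $g=O(L)$, each pair is noisy with probability at most $e^{-cL}$ for a constant $c>0$, independently for disjoint pairs. Since $|S_v|=2^{o(L)}$, a union bound excludes $K/2$ disjoint noisy pairs in any such $S_v$. Take the points of a maximal disjoint family.

The deterministic arguments below assume E1–E7 and that $n$ is large.

### B.2 Most points follow the true tree

**Lemma 3.** *For each region $S_r$, put $t_r=g(r)+R-1/4$. For each leaf $z$ under $r$ there is a cluster $A_z\in P_{t_r}$ with $A_z\subseteq S_r$ and $|A_z\triangle S_z|=O(1)$. If the region has no noisy pair, then $A_z=S_z$.*

*Proof.* Since $t_r\ge L-\varepsilon-1/4$, lemma 2(b) shows that clusters of $P_{t_r}$ which meet $S_r$ lie inside it. Put $\ell=g(r)+R$, and mark at most $K$ points meeting all noisy pairs in the region, marking none if there are no such pairs. By E3 and E4, two unmarked points satisfy $|G_{ij}-\ell|\le0.02$ if they share a leaf, and $G_{ij}\le\ell-0.98$ otherwise. All pairs in the region satisfy $|G_{ij}-\ell|=O(1)$.

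Fix a small constant $\beta>0$. We claim that a cluster formed at height at least $t_r$, with $a$ marked points, has at most $a/\beta$ points outside its most frequent leaf. The property holds for singletons. Consider a merge of $A$ and $B$.

If more than a fraction $\beta$ of $B$ is marked, all of $B$ can be charged to its marked points, and the property is preserved. The same applies to $A$. Otherwise, for small $\beta$,
$$G(A,B)\le\ell-0.95+\pi,$$
where $\pi$ is the fraction of pairs in $A\times B$ which share a leaf. Hence $\pi\ge0.7$, and each cluster has at least $70\%$ of its points on a single leaf. If these leaves differed, we would have $\pi\le0.6$. So they coincide, and the property is again preserved.

Now fix $z$ and a large constant $K_1$. Call a cluster of $P_{t_r}$ meeting $S_z$ *heavy* if it has no marked point, or has at least $K_1$ points in $S_z$. By the claim, all but a fraction $O(1/K_1)$ of a heavy cluster consists of unmarked points of $S_z$. Two heavy clusters would therefore have affinity greater than $t_r$, so there is at most one.

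The other clusters cover at most $KK_1$ points of $S_z$. Since $|S_z|\to\infty$, there is exactly one heavy cluster, and it has the stated properties. ∎

A point which belongs to no $A_z$ is a *stray*. A cluster is *main* if it contains some $A_z$. It has *type* $v$ if it is the union of the sets $A_z$, over all leaves $z$ under $v$, and some strays. A non-main cluster which meets $A_z$ is a proper subset of $A_z$, and its next merge takes place inside $A_z$. Consequently, a non-main cluster which merges with a main cluster, or with a stray, consists of strays.

**Lemma 4.**

*(a) Every main cluster $A$ has a type $v$, and $|A\triangle S_v|=O(L^{-2})|S_v|$. In particular, replacing $A$ by $S_v$ changes any affinity by $O(1/L)$.*

*(b) While a main cluster of non-root type $v$ is present, the next merge has height at least $g(\mathrm{Pa}_v)-o(1)$.*

*(c) Two main clusters merge only if their types are siblings. The height of the merge is $g(w)+o(1)$, where $w$ is their parent.*

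*Proof.* The second sentence of (a) follows from the first, since $G_{ij}=O(L)$. We use induction on the steps. Assume (a) for the current clusters, and let $\tau$ be the height of the next merge.

For (b), we may suppose $\tau<g(\mathrm{Pa}_v)$. Then $A_z$ has been formed for every leaf $z$ under $\mathrm{Pa}_v$. The types of the current main clusters divide these leaves into at least two complete subtrees. Two of these types are siblings, with parent $w$ under $\mathrm{Pa}_v$. By E4 and E3, their affinity is $g(w)+o(1)\ge g(\mathrm{Pa}_v)-o(1)$. This proves (b).

Suppose a cluster of non-root type $v$ takes part in the merge. By (b), E2 and lemma 2(b), the new cluster lies under the ancestor of $v$ at depth $\max\{|v|-R,0\}$. There are $O(1)$ strays per leaf, so it contains $O(L^{-2})|S_v|$ strays. The constant here does not depend on the step, and the same bound is immediate for the root type.

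If the partner is not main, this proves (a). If the partner has type $v'$, then both $v$ and $v'$ are within $R$ levels of $v\wedge v'$, so $\tau=g(v\wedge v')+o(1)$. By (b) and E3, $v\wedge v'$ is the parent of both. This proves (c), and (a) for the new cluster. ∎

For each non-root $v$, call the merge of types $v$ and its sibling *the step of $v$*. Its height is $g(v)-1+o(1)$, which lies in $(|v|-R+\varepsilon,\,|v|+R)$.

### B.3 Surviving strays have large errors

Let $F_t$ be the union of the non-main clusters of $P_t$. This set shrinks as $t$ decreases, and it consists of strays when $t\le L-R$.

**Lemma 5.** *Let $|w|=k$ and $k+M\le k'\le L$. Suppose the points of $F_{k'}\cap S_w$ lie under at most $K_2$ vertices of depth $k'$, where $K_2$ is a constant. Then every non-main cluster $B\subseteq S_w$ of $P_{k+R}$ satisfies $\phi_B(k)\le-2+o(1)$.*

*Proof.* Among these points, the depths $k_{ij}$ smaller than $k'$ take at most $K_2-1$ values. Choose $l\in[k+2R,\,k+(K_2+1)R]$ such that none of them lies in $[l-R,l)$.

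Let $v$ be under $w$ at depth $l$, and let $B'$ be a cluster which meets $B\cap S_v$ just before the step of $v$. Then $B'\subseteq B$ and $B'\subseteq F_{k'}$. By lemma 2(b), its points have $k_{ij}\ge l-R$. By the choice of $l$, it follows that $B'\subseteq S_v$.

The cluster of type $v$ merges with its sibling and not with $B'$. So E5 gives
$$g(v)+\phi_{B'}(l)+1-2^{l-L}\le g(v)-1+o(1).$$
Since $L-l\to\infty$, we obtain $\phi_{B'}(l)\le-2+o(1)$. As $v$ varies, these sets $B'$ partition $B$. Average over them and apply E6. ∎

For $0<y\le1$ define
$$\lambda(y)=\frac{\sigma^2}{\sigma^2+y},\qquad V(y)=\frac{\sigma^2(1+\sigma^2)y}{\sigma^2+y},\qquad I(y)=\frac{\kappa\sigma^2}{V(y)}.$$
The function $I$ is strictly decreasing and $I(1)=\kappa$. With $\lambda=\lambda(y)$, direct calculation gives
$$\lambda^2y(1-y)+\sigma^2\{y+(1-\lambda)^2(1-y)\}=V(y),\tag{3}$$
$$\lambda y(1+\sigma^2-u)+(1-\lambda)\sigma^2u=V(y)\quad\text{for all }u.\tag{4}$$
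Put $\Phi_i(k)=\lambda\phi_i(k)+(1-\lambda)\phi_i(L)$, with $\lambda=\lambda(k/L)$.

Call $x\in(0,1)$ *admissible* if $I(y)>1-y$ on $[x,1]$. Fix such an $x$. Choose $\eta\in(0,1)$ and $\gamma>0$ so small that
$$(1-\eta/2)^2I(y)\ge1-y+2\gamma\quad\text{on }[x,1].$$
We remain free to decrease $\eta$. Put $k_x=\lceil xL\rceil$ and $k_*=L-R-M$.

**Lemma 6.** *W.h.p., for every $k\in[k_x,k_*]$, each non-main cluster of $P_{k+R}$ contains a point $i$ with $\Phi_i(k)\le-2+\eta$.*

*Proof.* Let $|v|=k=yL\ge k_x$ and $i\in S_v$. Condition on $Z$ satisfying E1, and on $\mathbf X(v)$ with $|g(v)-k|\le\sqrt L$. With $\xi=\mathbf X(Z_i)-\mathbf X(v)$,
$$\Phi_i(k)=\lambda[\xi,\mathbf X(v)]+[\sigma\mathbf E_i,\ \mathbf X(v)+(1-\lambda)\xi].$$
The first term is Gaussian, and the second is Gaussian given $\xi$. Outside an event of probability $e^{-\Omega(L^2)}$,
$$p^{-1}\|\mathbf X(v)+(1-\lambda)\xi\|^2\le y+(1-\lambda)^2(1-y)+L^{-1/4}.$$
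By (3), the two variances then sum to at most $(V(y)+o(1))L^2/p$. Chernoff's bound, integrating first over $\mathbf E_i$ and then over $\xi$, gives
$$\mathbb P\big(\Phi_i(k)\le-2+\eta\mid Z,\mathbf X(v)\big)\le2^{-\{(1-\eta/2)^2I(y)-o(1)\}L}.\tag{5}$$

Call $v$ *suspect* if this event occurs for some $i\in S_v$. Since $|S_v|=2^{(1-y+o(1))L}$, the conditional probability that $v$ is suspect is at most $2^{-\gamma L}$. Vertices at a given depth are suspect independently, given $Z$ and the values of $\mathbf X$ at that depth. For a large constant $K_2$, we have $2^{L+1}(2^{M-\gamma L})^{K_2}\to0$. So w.h.p. no vertex of depth at least $k_x$ has $K_2$ suspect descendants $M$ levels further on.

Suppose first that $k\in[k_*-M,k_*]$. Strays occur only in regions containing noisy pairs, so by E7 we can apply lemma 5 with $k'=L-R$. Thus $\phi_B(k)\le-2+o(1)$ for every non-main $B\in P_{k+R}$.

Taking $k=k_*$ and using E6 gives $\phi_B(L)\le-2+o(1)$. This bound passes to all non-main clusters of $P_{k+R}$ with $k\le k_*$, since they are unions of non-main clusters of $P_{k_*+R}$. The two bounds together show that the average of $\Phi_i(k)$ over $B$ is at most $-2+o(1)$. This proves the assertion for $k\in[k_*-M,k_*]$.

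For smaller $k$, use downward induction. The assertion at $k'=k+M$ shows that $F_{k'}$ lies under suspect vertices of depth $k'$. Lemma 5 applies again and gives the assertion at $k$. Its $o(1)$ term is uniform, so no error accumulates. ∎

### B.4 Upper bound on merge distortion

**Proposition 2.** *If $x$ is admissible and $I(x)>1$, then $\Delta\le1-x+o(1)$ w.h.p.*

*Proof.* For small $\eta$, (5) and a union bound show that w.h.p. no point has $\Phi_i(k_x)\le-2+\eta$. By lemma 6, every cluster of $P_{k_x+R}$ is main.

Each point $i$ therefore shares a cluster of $P_{k_x+R}$ with a point $i'$ lying in some $A_z\cap S_z$, and $k_{ii'}\ge k_x$. By lemmas 3 and 4, two such points $i',j'$ are joined at height at least $k_{i'j'}-R$. With $\hat m$ in the original units,
$$\min\{k_x,k_{ij}\}-R\le L\hat m(i,j)\le k_{ij}+\varepsilon .$$
The result follows since $k_{ij}\le L$. ∎

### B.5 Lower bound on merge distortion

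**Proposition 3.** *If $x$ is admissible and $I(x)<1$, then $\Delta\ge1-x-o(1)$ w.h.p.*

*Proof.* Decrease $\eta$ so that $(1+\eta)^2I(x)<1$. For a point $j$, write $v_k$ for the ancestor of $Z_j$ at depth $k$. Call $j$ *solitary* if:

- **S1.** $\phi_j(k)\le-2-\eta$ for $k_x\le k\le L$.
- **S2.** Every noisy pair in $S_{v_{k_*}}$ contains $j$, and $G_{ij}\le[\mathbf X(Z_i),\mathbf X(Z_j)]-1$ for all other $i$ in the region of $j$.
- **S3.** $\Phi_i(k_{ij})>-2+\eta$ whenever $k_x\le k_{ij}\le k_*$.

We show that a solitary point is a singleton in $P_{k_x+R}$, and that one exists w.h.p. This suffices, because its leaf carries other points.

**A solitary point remains a singleton.** Let $S_r$ be the region of $j$. By S2, all affinities of $j$ within the region are below $t_r$, so $j$ is a singleton in $P_{t_r}$. The other points of the region have no noisy pair. By lemma 2(c) and the proof of lemma 3, $A_z=S_z\setminus\{j\}$ in this region. Hence $j$ is the only stray in $S_{v_{k_*}}$.

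Suppose the first merge of $j$ is with $B$, at height $\tau\ge k_x+R$.

First let $B$ be main, of type $u$, and put $w=u\wedge Z_j$. Lemma 2(b) gives $|w|\ge\tau-\varepsilon\ge k_x$. Lemma 4(b) gives $\tau\ge g(u)-1-o(1)$, and hence $|w|\ge|u|-R$. If $w=u$, then E5 and S1 give $\tau\le g(u)-1-\eta+o(1)$. If $w\ne u$, they give $\tau\le g(w)-2$. Both are contradictions.

Now let $B$ be non-main, so that it consists of strays. We claim that
$$F_{k+R}\cap S_{v_k}=\{j\}\quad\text{whenever }\tau-R<k\le k_*.\tag{6}$$
For $k=k_*$ this holds because $j$ is the only stray there. Suppose it holds at $k+1$. Any non-main cluster of $P_{k+R}$ other than $\{j\}$ which meets $S_{v_k}$ must lie in $S_{v_k}\setminus S_{v_{k+1}}$. All its points then have $k_{ij}=k$, and lemma 6 contradicts S3. This proves (6).

Let $k$ be the least integer greater than $\tau-R$. Then $B\subseteq S_{v_k}$ by lemma 2(b), and $B\subseteq F_{k+R}$. If $k\le k_*$, this contradicts (6). If $k>k_*$, it contradicts the fact that $j$ is the only stray in $S_{v_{k_*}}$.

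**A solitary point exists.** Fix $v$ at depth $k_x$ and $j\in S_v$. Condition on $Z$ satisfying E1, and on $\mathbf x=\mathbf X(v)$ with $|g(v)-k_x|\le\varepsilon$. Denote the conditional law by $\mathbb P_v$. Put
$$\lambda=\lambda(x),\qquad a=2+2\eta,\qquad\theta=\frac{a}{LV(x)}.$$
Define a law $\mathbb Q$ by changing the following means and nothing else. Each edge increment on the path from $v$ to $Z_j$ has mean $-\theta\lambda\mathbf x/L$. Given those increments, $\sigma\mathbf E_j$ has mean $-\theta\sigma^2\{\lambda\mathbf x+(1-\lambda)\mathbf X(Z_j)\}$.

Since $\theta=O(1/L)$, under $\mathbb Q$ we still have $[\mathbf X(v_k),\mathbf X(v_{k'})]=\min\{k,k'\}+O(1)$ w.h.p., uniformly for $k,k'\ge k_x$. The centred increments beyond $v_k$ and the centred part of $\sigma\mathbf E_j$ contribute to $\phi_j(k)$ a conditionally Gaussian term of variance $O(1/L)$. So, with $u=k/L$, identity (4) gives
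$$\phi_j(k)=-\theta L\{\lambda x(1+\sigma^2-u)+(1-\lambda)\sigma^2u\}+o(1)=-a+o(1),$$
uniformly in $k$, w.h.p. under $\mathbb Q$. This gives S1.

The same calculation with $u=1$ gives $G_{ij}-[\mathbf X(Z_i),\mathbf X(Z_j)]=-a+o(1)$ for the $O(L^2)$ other points in the region of $j$. Each of the $2^{o(L)}$ pairs in $S_{v_{k_*}}$ which avoid $j$ is noisy with conditional probability at most $e^{-cL}$. This gives S2.

Given the path to $Z_j$, the subtrees branching from it have their original conditional laws. By (5), S3 fails with probability at most $L2^{-\gamma L}+o(1)$. Therefore $\mathbb Q(j\text{ is solitary})\to1$.

By the formula for Gaussian shifts and identity (3),
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_v)=\tfrac12\theta^2p\,(V(x)+o(1))=\{(1+\eta)^2I(x)+o(1)\}L\log2 .$$
For any event $H$, the data processing inequality gives $\mathbb Q(H)\log(1/\mathbb P_v(H))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_v)+\log2$. Hence
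$$\mathbb P_v(j\text{ is solitary})\ge2^{-\{(1+\eta)^2I(x)+o(1)\}L}.$$

By S1 and S3, any two solitary points in $S_v$ have $k_{ij}>k_*$. So there are at most $2^{o(L)}$ of them. Dividing their expected number by this bound,
$$\mathbb P_v(S_v\text{ contains a solitary point})\ge2^{\{1-x-(1+\eta)^2I(x)-o(1)\}L}.$$
These events are conditionally independent over the $2^{k_x}$ vertices $v$. Their probabilities have a sum tending to infinity, because $(1+\eta)^2I(x)<1$. So one of them occurs w.h.p. ∎

### B.6 Completing the proof

If $\kappa\ge1$, every $x\in(0,1)$ is admissible and has $I(x)>1$. Letting $x\uparrow1$ in proposition 2 proves (a).

Let $\kappa<1$. The inequality $I(y)>1-y$ is equivalent to
$$(1+\sigma^2)y^2-(1+\sigma^2-\kappa)y+\kappa\sigma^2>0.$$
The discriminant is negative exactly when $\kappa>\kappa_0$. In that case every $x$ is admissible. The solution of $I(x)=1$ is $x_*=\kappa\sigma^2/(1+\sigma^2-\kappa)$, and propositions 2 and 3 give $\Delta\to1-x_*$. This is (b).

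If $\kappa\le\kappa_0$, the larger root $x_0$ of the quadratic lies in $(0,1)$. Every $x\in(x_0,1)$ is admissible, and $I(x)<I(x_0)=1-x_0<1$. Proposition 3 gives $\Delta\ge1-x_0-o_{\mathbb P}(1)$. Since $1-x_0=I(x_0)\ge\kappa$, this proves (c). ∎

## C Proof of theorem 2

We return to the original units.

*Proof of lemma 1.* Choose a multiple $\rho$ of $b$ with $9\varepsilon\le\rho\le10\varepsilon$. We construct successive descendants $v_0=w,v_1,\dots,v_m$ with heights $u_l=h(w)+l\rho$, stopping when $u_m+\rho>1$.

Given $v_l$, consider the partition $P_{u_l+\varepsilon}$ of $J$. By lemma 2(b), each of its clusters which meets $S_{v_l}$ lies inside $S_{v_l}$. Call a descendant $v$ of $v_l$ at height $u_l+\rho$ *occupied* if $\mu_B(S_v)>1/2$ for some cluster $B$ of this partition.

Two siblings cannot both be occupied. The corresponding clusters would be distinct, and their affinity would exceed
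$$u_l+(\rho-b)/4-\varepsilon\ge u_l+\varepsilon,$$
contradicting lemma 2(a). We can therefore choose an unoccupied vertex as $v_{l+1}$. Let $z$ be any leaf under $v_m$.

Suppose $A$ takes part in a merge at height $\tau$. If $u_m<\tau$, then all true affinities are at most $1<\tau+\rho$, and we are done. Otherwise let $l_0$ be the first index with $u_{l_0}\ge\tau$. Then $u_{l_0}\le\tau+\rho$; when $l_0=0$ this follows from $\tau\ge h(w)-\varepsilon$.

For $l_0\le l<m$, the set $A$ is a union of clusters $B$ of $P_{u_l+\varepsilon}$, and $\mu_A$ is a mixture of their vectors $\mu_B$. Each has $\mu_B(S_{v_l})\in\{0,1\}$ and $\mu_B(S_{v_{l+1}})\le1/2$. Thus $\mu_A(S_{v_{l+1}})\le\mu_A(S_{v_l})/2$, and
$$\sum_i\mu_A(i)\alpha(z,Z_i)\le u_{l_0}+\rho\sum_{l=l_0}^m\mu_A(S_{v_l})\le\tau+3\rho\le\tau+30\varepsilon.\qquad∎$$

*Proof of theorem 2.* Let $C_0$ be a large constant depending on $\sigma$, and let $\delta\in(0,1/4)$ be a constant to be chosen. Put
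$$N=\lfloor\delta L\rfloor,\qquad\varepsilon=C_0\sqrt{\delta L/p},\qquad\varepsilon_0=C_0\sqrt{L/p},\qquad c=\min\{C_0\sqrt\delta,\ \delta/2\}.$$
Then $b\le\varepsilon\le\varepsilon_0\to0$. By (2), the affinity error on $[n]$ is at most $\varepsilon_0$ w.h.p.

**A typical small subtree.** For $w$ at depth $L-N$, let $j$ be the largest index in $S_w$ and let $J=S_w\setminus\{j\}$. Let $H_w$ be the event that:

- $|J|\le4^N$, and every leaf under $w$ carries a point of $J$;
- the affinity error on $J$ is at most $\varepsilon$;
- $|p^{-1}\langle\mathbf X(v),\mathbf Y_i\rangle-\alpha(v,Z_i)|\le\varepsilon$ for all $i\in J$ and all $v$ under $w$;
- $\|\mathbf X(w)\|^2\le2p$, and $\|\mathbf Y_i\|^2\le(2+\sigma^2)p$ for all $i\in J$.

Chernoff's bound and (2), with $t$ a fixed multiple of $N$, give $\mathbb P(H_w)\to1$. The constant $C_0$ needed here does not depend on $\delta$.

Let $\mathcal G$ be generated by the sets $S_w$ and vectors $\mathbf X(w)$ at depth $L-N$. Given $\mathcal G$, the subtrees are independent. By Markov's inequality, w.h.p. at least half of the vertices $w$ satisfy $\mathbb P(H_w\mid\mathcal G)\ge1/2$.

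**An observation in the blind spot.** Condition further on $\mathbf X$ and on $(Z_i,\mathbf E_i)_{i\in J}$, and suppose $H_w$ holds. Let $z$ be the leaf given by lemma 1. The event $Z_j=z$ has conditional probability $2^{-N}$. Independently, consider the event
$$H'=\{p^{-1}\langle\sigma\mathbf E_j,\mathbf Y_i\rangle\le-32\varepsilon\text{ for all }i\in J\}.$$
Let $\mathbb Q$ shift the mean of $\sigma\mathbf E_j$ to $-66\varepsilon\mathbf X(w)$. On $H_w$ we have $p^{-1}\langle\mathbf X(w),\mathbf Y_i\rangle\ge1-\delta-\varepsilon\ge1/2$. So under $\mathbb Q$ each inner product in $H'$ has mean at most $-33\varepsilon$, and a Gaussian union bound gives $\mathbb Q(H')\ge1/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(H')\ge\frac{\mathbb Q(H')^2}{\mathbb E[(d\mathbb Q/d\mathbb P)^2]}\ge\frac14\exp\left(-\frac{2(66\varepsilon)^2p}{\sigma^2}\right)=\frac14e^{-C_1\delta L},$$
where $C_1$ depends only on $\sigma$.

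Say that $w$ *succeeds* if $H_w$, $\{Z_j=z\}$ and $H'$ all occur. W.h.p. there are at least $2^{L-N-1}$ conditionally independent trials, each with success probability at least $2^{-N-3}e^{-C_1\delta L}$. Choose $\delta$ so that $(1-2\delta)\log2>C_1\delta$. Then some $w$ succeeds w.h.p.

**The resulting distortion.** If $w$ succeeds, then
$$\hat\alpha(j,i)\le\alpha(z,Z_i)-31\varepsilon\quad\text{for all }i\in J.$$
Consider any step of the run on $J$. By lemma 1, the affinity between $j$ and any current cluster is less than the height at which that cluster will next merge. By lemma 2(a), it is therefore less than the height of the current merge. By induction, $j$ is merged last in the run on $S_w$.

Since $J$ has points under both children of $w$, lemma 2(b) shows that $J$ is completed at height at most $h(w)+\varepsilon$. So $j$ is merged no higher than this.

In the run on $[n]$, the first merge between $S_w$ and its complement has height at most $h(w)+\varepsilon_0$. By lemma 2(c), $j$ is a singleton at all heights above $h(w)+\varepsilon_0$. Some $i\in J$ has $Z_i=Z_j$, so
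$$\Delta\ge1-h(w)-\varepsilon_0=Nb-\varepsilon_0 .$$
For either value in the definition of $b$, we have $\varepsilon_0=o(Lb)$. Thus $\Delta\ge cLb$ for large $n$, which is the stated bound. ∎

## D Proofs of proposition 1 and corollary 1

*Proof of proposition 1.* By (2) with $t=3\log n$, the affinity error $\varepsilon$ is $O(\sqrt{\log n/p})$ with probability at least $1-1/n$.

The single linkage merge height of $i$ and $j$ is the maximum, over chains from $i$ to $j$, of the smallest affinity along the chain. This operation is 1-Lipschitz in the maximum norm and fixes the true affinities [1]. So $\Delta\le\varepsilon$.

For average linkage, lemma 2(b) gives $\hat m(i,j)\le\alpha(Z_i,Z_j)+\varepsilon$. For the other direction, follow the clusters $A\ni i$ and $B\ni j$ until they merge, and put $s=\hat\alpha(A,B)$.

Suppose $A$ merges with a third cluster $A'$, necessarily at height at least $s$. All pairs within $A\cup A'$, all pairs within $B$, and at least one pair in $A\times B$ have true affinity at least $s-\varepsilon$. By transitivity, $\hat\alpha(A',B)\ge s-2\varepsilon$. So the merge lowers $s$ by at most
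$$2\varepsilon\frac{|A'|}{|A\cup A'|}\le2\varepsilon\log\frac{|A\cup A'|}{|A|}.$$
The same holds for merges of $B$. Summing gives $\hat m(i,j)\ge\alpha(Z_i,Z_j)-(1+4\log n)\varepsilon$. ∎

*Proof of corollary 1.* The claim for single linkage follows from proposition 1. For average linkage, pass to subsequences along which $p/p_c\to\kappa\in[0,\infty]$. If $\kappa=0$, theorem 2 applies with $b=1/L$ and gives $\Delta\ge c$ w.h.p. If $0<\kappa<\infty$, theorem 1 shows that $\Delta\to0$ exactly when $\kappa\ge1$. If $\kappa=\infty$, proposition 1 gives $\Delta\to0$. ∎
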